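# Cramér-type moderate deviations for LSS of sample covariance matrices with unbounded dispersions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the central limit theorem (CLT) for linear spectral statistics (LSS) of sample covariance matrices with unbounded population spectrum to an approximation of tail probabilities in relative error. The entries are independent and sub-Gaussian, and the centering and variance are explicit. The spikes may have any sizes and eigenvectors, need not be separated, and may number a small positive fraction of the sample size $n$. Logarithmic and polynomial test functions are allowed. The ratio of the tail at $x$ to the normal tail tends to one for $x=o(N^{1/6})$, where $N$ is an explicit effective sample size between $n$ and $np$. When $p\asymp n$, this zone shrinks from $o(n^{1/3})$ to $o(n^{1/6})$ as a few spikes take over the statistic. It is best possible for every order of $N$.

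## 1 Introduction

Let $X$ be a $p\times n$ matrix with independent standardized entries, let $T$ be a deterministic $p\times p$ matrix, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $B=n^{-1}TXX^*T^*$. Many test statistics are linear spectral statistics $L=\sum_i f(\lambda_i)$. For example:

- *Likelihood ratio test:* $f(x)=x-\log x-1$.
- *Nagao's trace test:* $f(x)=(x-1)^2$.

Bai and Silverstein [1] proved the CLT for $L$ when $p\asymp n$ and $\|T\|$ is bounded. Their moment and smoothness conditions were relaxed in [22, 14], among others. Factor models require unbounded $\|T\|$. In that setting Yin [20] treated polynomial statistics, and later [21] statistics of $B$ rescaled by the population norm. Liu, Bai, Hu and Song [12, Theorem 3.1] gave a CLT for general analytic $f$ with diverging spikes. The published development [13] fixes the number of spikes and, for a single statistic, removes the structural conditions on $T$. For bounded $\|T\|$ and Gaussian-like moments, Cui, Hu, Bai and Hu [6] obtained the Kolmogorov rate $n^{-1/2+\varepsilon}$.

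All these results control absolute errors. They do not justify a normal critical value at a rapidly decreasing level, as used in multiple testing. For that one needs the relative error of the tail. Moderate deviations are known for Gaussian matrix models and normal likelihood ratio tests [7, 10], for Wigner log-determinants under moment matching [8], and for traces of polynomials in Wigner matrices [3]. We know of no relative error theorem for general LSS with unbounded population spectrum.

We prove that the explicitly normalized statistic $Y_n$ satisfies
$$\left|\log\frac{P(Y_n>x)}{1-\Phi(x)}\right|\le C\left(\frac{1+x}{N^{1/4}}+\frac{x^3}{N^{1/2}}\right),\qquad 0\le x\le c\sqrt n .$$
Compared with [12], we allow more spikes and non-analytic $f$, and we do not need the structural Assumptions 4 and 5 of that paper. In exchange we assume sub-Gaussian entries, which this conclusion requires, and quantitative regularity of $f$ at infinity.

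The usual martingale decomposition of $Y_n$ has $n$ increments of size $n^{-1/2}$. General martingale theorems such as [9] then reach at most $x=o(n^{1/6})$. To go further we use that each increment is itself nearly Gaussian. To handle the spikes, we compare the population, at each dyadic spectral scale, with its truncation below that scale.

Section 2 gives the notations and assumptions, and Section 3 the main results. Section 4 contains examples showing sharpness. The proofs are in Section 5.

## 2 Notations and assumptions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\psi_1,\psi_2$ for the sub-exponential and sub-Gaussian norms. Put $\Sigma=T^*T$. Its eigenvalues $\alpha_1\ge\dots\ge\alpha_p\ge0$ are those of the population covariance $TT^*$. Replacing $T$ by $\Sigma^{1/2}$ does not change $L$, and we do so.

Let $F_n$ be the generalized Marchenko–Pastur law with ratio $p/n$ and population spectrum $\alpha_1,\dots,\alpha_p$, spikes included. Let $\underline F=(1-p/n)\delta_0+(p/n)F_n$. Its Stieltjes transform $\underline m=\underline m(z)$ satisfies
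$$z=-\frac1{\underline m}+\frac1n\sum_i\frac{\alpha_i}{1+\alpha_i\underline m}.\tag{2.1}$$

Fix $K\ge2$. Below, $q$ is a sufficiently large absolute integer and $\theta=\theta(K)>0$ is sufficiently small.

**Assumption 1.** The $x_{ij}$ are independent, real or complex, with $Ex_{ij}=0$, $E|x_{ij}|^2=1$ and $\|x_{ij}\|_{\psi_2}\le K$. They have common values of $Ex_{ij}^2$ and $E|x_{ij}|^4$. Put $\alpha_x=|Ex_{ij}^2|^2$ and $\beta_x=E|x_{ij}|^4-\alpha_x-2$.

**Assumption 2.** $p\le Kn$, and at most $\theta n$ eigenvalues of $\Sigma$ exceed $K$.

**Assumption 3.** $f(x)=c_0\log(1+x)+f_0(x)$, with $c_0$ real and $f_0\in C^q[0,\infty)$ real. There is a nondecreasing $w>0$ such that, for all $x\ge0$,
$$w(2x+1)\le Kw(x),\qquad |c_0|+\sum_{m=1}^q\int_0^x(1+t)^{m-1}|f_0^{(m)}(t)|\,dt\le w(x).$$

**Remark 2.1.** There is no upper bound on $\alpha_1$, and $f,w$ may depend on $n$. One can take $w=C(1+x)^s$ for a polynomial of degree $s$, and $w=1$ for $\log(1+x)$.

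Define
$$w_\infty=w(\alpha_1),\qquad w_2=\Big(\sum_iw(\alpha_i)^2\Big)^{1/2},\qquad N=\frac{n\,w_2^2}{w_\infty^2}\in[n,np].$$
Lemma 5.2 constructs a complex measure $\mu$ on $\mathbb C\setminus\mathbb R$ with
$$f(\lambda)-f(0)=\int\log(1-\lambda/z)\,\mu(dz),\qquad 0\le\lambda\le\Lambda,\tag{2.2}$$
where $\Lambda$ is a large multiple of $1+\alpha_1$. Logarithms are principal.

## 3 Main results

Let $G(z)=\underline m\Sigma(I+\underline m\Sigma)^{-1}$. Writing $G=G(z)$ and $G'=G(z')$, define
$$\nu(z,z')=\frac1n\operatorname{tr}GG',\qquad \tilde\nu(z,z')=\frac{\alpha_x}n\operatorname{tr}GG'^{\top},\qquad \vartheta(z,z')=\frac1n\sum_iG_{ii}G'_{ii}.$$
The centering and the variance are
$$\mathfrak m_n=p\int f\,dF_n+\frac12\int\big[\log(1-\tilde\nu(z,z))-\beta_x\vartheta(z,z)\big]\mu(dz),$$
$$\sigma_n^2=\iint V(z,z')\,\mu(dz)\mu(dz'),\qquad V=-\log(1-\nu)-\log(1-\tilde\nu)+\beta_x\vartheta .$$
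Put $Y_n=(L-\mathfrak m_n)/\sigma_n$.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold and the variance is nondegenerate:*
$$\sigma_n^2\ge w_2^2/(K_0n).\tag{3.1}$$
*There are $c,C,n_0>0$, depending only on $K$ and $K_0$, such that for $n\ge n_0$ and $0\le x\le c\sqrt n$,*
$$\left|\log\frac{P(\pm Y_n>x)}{1-\Phi(x)}\right|\le C\left(\frac{1+x}{N^{1/4}}+\frac{x^3}{N^{1/2}}\right).\tag{3.2}$$
*In particular, $P(\pm Y_n>x)/(1-\Phi(x))\to1$ uniformly for $0\le x=o(N^{1/6})$. The same holds if $L$ is changed on an event of probability at most $K_0e^{-n/K_0}$.*

The next result verifies (3.1) in the spiked model of [12].

**Proposition 3.2.** *Let Assumptions 1 and 3 hold with $f,w$ fixed. Suppose that:*

1. *$p/n\to c_\infty\in(0,\infty)$, the spectral distribution of $\Sigma$ converges to $H$, and $\alpha_M\to\infty$, $\alpha_{M+1}\le K$ with $1\le M=o(n)$;*
2. *$E|x_{ij}|^4\ge1+1/K$, and either $T$ is real or $\alpha_x\le1-1/K$;*
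3. *$\liminf_{x\to\infty}|xf'(x)|/w(x)>0$, and the Bai–Silverstein variance $v(f)=-\iint\log(1-\nu_\infty)\,d\mu\,d\mu$ is positive, where $\nu_\infty$ is $\nu$ computed from $(c_\infty,H)$.*

*Then (3.1) holds for some $K_0$ and all large $n$.*

**Remark 3.3.** The kernels integrated against $\mu$ above are analytic off $[0,\Lambda]$, vanish at infinity and grow polynomially near the real axis. They are therefore Stieltjes transforms of distributions on $[0,\Lambda]$, and integration against $\mu$ evaluates these distributions at $f'$ (compare [14]). So the normalization does not depend on the choices made in constructing $\mu$. For $f$ analytic near $[0,\Lambda]$ it takes the usual form $\int h\,d\mu=-\frac1{2\pi i}\oint f'(z)h(z)\,dz$.

**Remark 3.4.** Let $f_1,\dots,f_h$ satisfy the hypotheses, and suppose the correlation matrix $\Psi_n$ given by $V$ is bounded below by a positive multiple of $I$. Apply the theorem to $\sum u_lf_l/\sigma_n(f_l)$ with weight $\sum|u_l|w_l/\sigma_n(f_l)$. This gives (3.2), with $N=\min_lN_l$, for every standardized linear combination. In particular $\Psi_n^{-1/2}(Y_n(f_1),\dots,Y_n(f_h))^\top$ converges to a standard Gaussian vector.

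**Remark 3.5.** Suppose the entries are i.i.d. and real, $p/n\le1-1/K$ and $\alpha_p\ge1/K$. Then $P(\lambda_p<c)\le Ce^{-cn}$ by [17]. After modifying $f$ near $0$, the last sentence of the theorem covers $\log\det B$ and the likelihood ratio statistic.

## 4 Examples

**Effect of the spikes.** Let $p\asymp n$, let $M\ge1$ eigenvalues equal $\alpha\ge1$, and let the others equal $1$. For a polynomial of degree $s$,
$$N\asymp n\,(M+n\alpha^{-2s}).$$
The zone is $o(n^{1/3})$ for bounded $\alpha$, and $o((nM)^{1/6})$ once $M\alpha^{2s}\ge n$. For $f=\log(1+x)$ it is $o(n^{1/3})$ whatever the spikes are.

**Sharpness.** Take $f(x)=x$, $w=1+x$ and $\Sigma=\operatorname{diag}(\alpha I_M,0)$, with $\alpha\ge\sqrt p$ and $1\le M\le\theta n$. Then $N\asymp nM$. Remark 3.3 gives $\mathfrak m_n=M\alpha$ and $\sigma_n^2=M\alpha^2(E|x_{11}|^4-1)/n$.

1. For real Gaussian entries, $Y_n=(\chi^2_{nM}-nM)/\sqrt{2nM}$. By Cramér's theorem [15, Ch. VIII], for $x=o(\sqrt{nM})$ the log ratio of the upper tails is $(\sqrt2/3+o(1))x^3/\sqrt{nM}+o(1)$. So the cubic term in (3.2) and the zone $o(N^{1/6})$ are sharp for every order of $N$ between $n$ and $n^2$.
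2. If moreover $M=1$, then $P(-Y_n>\sqrt{n/2})=0$. So the order of the range $x\le c\sqrt n$ cannot be increased in general.
3. Let $M=1$ and let the entries have a fixed law. If (3.2) holds, then taking $x$ to be a small multiple of $\sqrt n$ gives $P(|x_{11}|^2>Cn)\le e^{-c'n}$ for all large $n$. So sub-Gaussian tails are necessary.

We do not claim that the term $(1+x)N^{-1/4}$ is optimal, or that the zone is maximal for each individual pair $(f,\Sigma)$.

## 5 Technical proofs

The martingale and leave-one-out expansions follow [1]. The covariance identity in Section 5.2 is of the kind used by Chatterjee [4]. Lemma 5.9 combines Cramér's tilting with Tikhomirov's differential equation [19]; see [5] for a related use of Stein identities.

### 5.1 Preliminary definitions and lemmas

Throughout, $n$ is large and $\lesssim$ hides constants depending only on $K,K_0$. Put $\kappa=(1+|z|)/|\operatorname{Im}z|$. With two spectral parameters, $\kappa$ is the product of the two values. **Every exponent in a factor $\kappa^C$ is absolute**, and $q-3$ is chosen larger than all of them. By symmetry, estimates are proved for $\operatorname{Im}z>0$.

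Let $\mathbf x_j$ be the columns of $X$, and put
$$y_j=\mathbf x_j/\sqrt n,\qquad S_J=\sum_{j\in J}y_jy_j^*,\qquad B_J=\Sigma^{1/2}S_J\Sigma^{1/2}.$$
Let $E_j$ condition on the first $j$ columns, and let $E^{(j)}$ integrate out column $j$. For a column $\mathbf x$, write $Q(H)=\mathbf x^*H\mathbf x-\operatorname{tr}H$. Then
$$EQ(H)Q(H')=\langle H,H'\rangle:=\operatorname{tr}HH'+\alpha_x\operatorname{tr}HH'^\top+\beta_x\sum_iH_{ii}H'_{ii}.$$

If each of $u,v$ is a column or its conjugate, and the two columns are equal or independent, the Hanson–Wright inequality [16] gives
$$P(|u^*Dv-Eu^*Dv|>t)\le2\exp\{-c\min(t^2/\|D\|_F^2,\ t/\|D\|)\}.\tag{5.1}$$
To reduce this to the real case, use Bernstein's inequality for the diagonal. Write the off-diagonal sum as four times the average, over subsets $I$, of the sums over $I\times I^c$. Then separate real and imaginary parts.

Put $\rho=K^2/\theta$, $W=\Sigma^{1/2}(\Sigma+\rho)^{-1/2}$ and
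$$\Omega_J=\{\|W(S_J-|J|/n)W\|\le1/4\}.$$
A *truncation* $\Sigma^\circ$ is obtained from $\Sigma$ by setting some eigenvalues to zero. A superscript $\circ$ marks an object computed from $\Sigma^\circ$, with the same $X$ and the same events $\Omega_J$.

**Lemma 5.1.**

*(a) $P(\Omega_J^c)\le e^{-cn}$. If $0\le s\le1$ and $n-2\le|J|+ns\le n$, then on $\Omega_J$,*
$$\tfrac12(\Sigma+\rho)\le B_J+s\Sigma+\rho\le2(\Sigma+\rho).\tag{5.2}$$
*The same holds for every truncation.*

*(b) For some $C_0$, $P(|y_j|>C_0)\le e^{-n}$. For deterministic $D$, the variable $\|Dy_j\|_{\ell^4}^4\,1_{\{|y_j|\le C_0\}}$ has $\psi_1$ norm $\lesssim\|D\|^4/n$.*

*(c) For $x\ge0$, $\underline F((2x+\rho,\infty))\le n^{-1}\#\{i:\alpha_i>x\}$. The Kolmogorov distance between $\underline F$ and $\underline F^\circ$ is at most $\operatorname{rank}(\Sigma-\Sigma^\circ)/n$.*

*Proof.* We use [11, Theorem 1.4]. For independent isotropic real vectors $a_1,\dots,a_m$ with bounded $\psi_2$ norms and a bounded set $\mathcal T$, with probability at least $1-e^{-u^2}$,
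$$\sup_{v\in\mathcal T}\Big|\Big(\sum_j(a_j\cdot v)^2\Big)^{1/2}-\sqrt m|v|\Big|\lesssim E\sup_{v\in\mathcal T}g\cdot v+u\sup_{v\in\mathcal T}|v|,$$
where $g$ is standard Gaussian. This applies to complex columns too: multiply each by $\sqrt2$ times an independent uniform phase, view it in $\mathbb R^{2p}$, and test against $v$ and $iv$.

For (a), take $\mathcal T=\{Wv:|v|\le1\}$ and $u=\sqrt{\theta n}$. Since $\operatorname{tr}W^2\le2\theta n$, the probability bound follows for small $\theta$. On $\Omega_J$ we have $\|W(S_J+s-I)W\|\le1/2$, which implies (5.2). Compressing by a projection commuting with $\Sigma$ gives the claim for truncations.

For (b), take $m=1$. The unit ball gives the first claim. The image under $D^*$ of the $\ell^{4/3}$ ball gives $\|D\mathbf x_j\|_{\ell^4}\lesssim\|D\|(p^{1/4}+u)$. So, with probability at least $1-e^{-u^2}$, the variable in question is $\lesssim\|D\|^4\min(1,n^{-1}+u^4n^{-2})\lesssim\|D\|^4(1+u^2)/n$.

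For (c), take $nm$ Gaussian observations with population $\Sigma\otimes I_m$. As $m\to\infty$, the spectral distribution of the companion matrix converges to $\underline F$ [18]. Apply (5.2) with Weyl's monotonicity, and the rank inequality [2, Appendix A]. ∎

**Lemma 5.2.** *Let $\Lambda=2^{k_n}$ be the least power of two exceeding $C(\alpha_1+\rho)$, with $C$ large. There is a measure $\mu=\sum_{k=0}^{k_n}\mu_k$ satisfying (2.2), linear in $(c_0,f_0)$ and symmetric under conjugation, and there are numbers $\omega_k$ with*
$$\int\kappa^{q-3}d|\mu_k|\lesssim\omega_k,\qquad \sum_{k\le l}\omega_k\lesssim w(2^l).$$
*For $k\ge1$, $\mu_k$ is supported in $\mathbb H_k=\{\operatorname{Re}z>2^{k-2}\}$ and annihilates functions analytic there. Also,*
$$(1+x)|f'(x)|+(1+x)^2|f''(x)|\lesssim w(x).\tag{5.3}$$

*Proof.* Write $f=\frac{c_0}2\log(1+x^2)+f_1$. Then $f_1$ satisfies the integral bound of Assumption 3 up to a constant. The first term is represented by masses $c_0/2$ at $\pm i$, which we put in $\mu_0$.

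Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. On $[0,\infty)$ put $u_0=\chi f_1'$ and $u_k=(\chi(x/2^k)-\chi(x/2^{k-1}))f_1'$. Extend $u_0$ to the left using the Taylor polynomial of $f_1'$ at $0$, and the other $u_k$ by zero.

Let $\omega_k$ be the integral of $\sum_{m=1}^q(1+t)^{m-1}|f_1^{(m)}|$ over $[2^{k-1},2^{k+1}]$. For $k=0$ use $[0,2]$ and add $|c_0|$. The inequality $\sup_I|g|\le|I|^{-1}\int_I|g|+\int_I|g'|$ gives (5.3), and $|u_k^{(m)}|\lesssim\omega_k2^{-k(m+1)}$ for $m\le q-2$.

Take the Helffer–Sjöstrand extension
$$\tilde u_k(x+iy)=\chi(y/2^k)\sum_{m\le q-3}u_k^{(m)}(x)(iy)^m/m!$$
and give $\mu_k$ the density $\pi^{-1}\bar\partial\tilde u_k$. This density is $\lesssim\omega_k4^{-k}(|y|/2^k)^{q-3}$. The Cauchy–Pompeiu formula gives $f'(\lambda)=\int(\lambda-z)^{-1}d\mu$ on $[0,\Lambda]$, which integrates to (2.2). The annihilation property is Stokes' theorem. ∎

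**Resolvents.** Define
$$b=-z\underline m,\qquad P=\Sigma(b\Sigma-z)^{-1},\qquad e=n^{-1}\operatorname{tr}P.$$
Then $G=bP$, and (2.1) reads $b=1/(1+e)$. For $(J,s)$ as in Lemma 5.1(a), let
$$A(J,s)=\Sigma^{1/2}(B_J+sb\Sigma-z)^{-1}\Sigma^{1/2}\,1_{\Omega_J}.$$
Let $\mathcal U_z=\{u:\operatorname{Im}u\ge0,\ \operatorname{Im}(zu)\ge0\}$. On this convex set, $1+u\notin(-\infty,0]$ and $|1+u|^{-1}\le\kappa$.

**Pairs.** Fix a truncation, and put $r=\operatorname{rank}(\Sigma-\Sigma^\circ)$ and $\gamma=\sqrt{\max(r,1)/n}$. We estimate each scalar $Z$ or matrix $D$ together with its truncated version, in the norms
$$|Z|_*=|Z|+|Z^\circ|+\frac{|Z-Z^\circ|}\gamma,\qquad \|D\|_*=\|D\|+\|D^\circ\|+\frac{\|D-D^\circ\|_F}{\gamma\sqrt n}.$$
These norms are submultiplicative up to constants. They do not increase under transposition or taking the diagonal, and $|n^{-1}\operatorname{tr}D|_*\lesssim\|D\|_*$. Also $|1/Z|_*\le|Z|_*/|ZZ^\circ|$. We write $O_*(\varepsilon)$ for a pair of norm $\lesssim\kappa^C\varepsilon$. With two spectral parameters, each may carry either $(\Sigma,\Sigma^\circ)$ or the trivial pair $(\Sigma,\Sigma)$.

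**Lemma 5.3.** *The pairs $b$, $P$ and $A=A(J,s)$ are $O_*(1)$, and $|b-b^\circ|\lesssim\kappa r/n$. The numbers $e$ and $v^*Av$, for any vector $v$, lie in $\mathcal U_z$. Moreover $|\nu|,|\tilde\nu|\le1-c\kappa^{-C}$.*

*Proof.* We have $\operatorname{Im}(z\underline m)\ge0$. By Lemma 5.1(c), $\underline F([0,2K+\rho])\ge1/2$, so $\operatorname{Im}\underline m\gtrsim\operatorname{Im}z/(1+|z|)^2$. The same lemma and integration by parts bound $b-b^\circ$.

For $\alpha\ge0$ and $\operatorname{Im}m>0$, the number $a=-\alpha/(z(1+\alpha m))$ satisfies
$$|a|\le\frac1{|z|\operatorname{Im}m},\qquad \operatorname{Im}(za)=|za|^2\operatorname{Im}m.\tag{5.4}$$
Thus $\|P\|\lesssim\kappa^2$. Together with $\operatorname{Im}(z\underline m)\ge0$, this also gives $e\in\mathcal U_z$. Since $\operatorname{Im}\underline m=|\underline m|^2\operatorname{Im}(z+ze)$,
$$\frac{\|G\|_F^2}n=\frac{\operatorname{Im}(ze)}{\operatorname{Im}(z+ze)}\le1-c\kappa^{-3}.\tag{5.5}$$
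Cauchy–Schwarz now bounds $\nu$ and $\tilde\nu$.

Let $D=B_J+sb\Sigma-z$. Then
$$-\operatorname{Im}D\ge\operatorname{Im}z,\qquad -\operatorname{Im}(D/z)\gtrsim\frac{\operatorname{Im}z}{(1+|z|)^2}(B_J+s\Sigma).$$
Hence $v^*Av\in\mathcal U_z$. By (5.2), $|v^*Dv|\gtrsim\kappa^{-2}v^*(\Sigma+\rho)v$ on $\Omega_J$, so $\|A\|\lesssim\kappa^2$. The same argument applies to $\Sigma^\circ$ combined with either $b$ or $b^\circ$.

With $Z=S_J+sb$, changing $\Sigma$ to $\Sigma^\circ$ while keeping $b$ changes $A$ by $z(\Sigma Z-z)^{-1}(\Sigma-\Sigma^\circ)(Z\Sigma^\circ-z)^{-1}$. This has rank at most $r$, hence Frobenius norm $\lesssim\kappa^2\sqrt r$. Changing $b$ to $b^\circ$ then costs $\lesssim\kappa^4|b-b^\circ|$ in spectral norm. The same two steps apply to $P$. ∎

Fix a small $c_*>0$. Let $\Sigma_k=0$ if $c_*2^k<\rho$. Otherwise let $\Sigma_k$ keep only the eigenvalues at most $c_*2^k$. Let $r_k,\gamma_k$ be the corresponding values of $r,\gamma$. Call a function $h(z)$ *admissible* if, for $\Sigma^\circ=\Sigma_k$, the function $h^\circ$ vanishes in the first case and extends analytically to $\mathbb H_k$ in the second.

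In the first case $A^\circ=P^\circ=0$ and $b^\circ=1$. In the second, $\underline F^\circ$ is supported in $[0,3c_*2^k]$, and so is the spectrum of $B_J^\circ$ on $\Omega_J$. Thus $b^\circ,A^\circ,P^\circ$ are analytic on $\mathbb H_k$, with $|b^\circ-1|+\|A^\circ\|+\|P^\circ\|\lesssim c_*$. For small $c_*$, this makes every error term integrated below admissible.

**Lemma 5.4.** *If $h$ is admissible, then $|\int h\,d\mu_k|\le\gamma_k\int|h|_*\,d|\mu_k|$, where the pair is $(\Sigma,\Sigma_k)$. Moreover,*
$$\sum_k\omega_k\lesssim w_\infty,\qquad \sum_k\omega_k\gamma_k\lesssim\frac{w_2\log n}{\sqrt n},\qquad \Big(\sum_k\omega_k\gamma_k\Big)^2\lesssim\sum_{k,l}\omega_k\omega_l\gamma_{\max(k,l)}\lesssim\frac{w_\infty w_2}{\sqrt n}.\tag{5.6}$$

*Proof.* The first claim holds because $\int h^\circ d\mu_k=0$. Every eigenvalue deleted in $\Sigma_k$ has $w(\alpha_i)\gtrsim w(2^k)$, and $w(2^k)\lesssim w_\infty\le w_2$. Hence
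$$\gamma_l\sum_{k\le l}\omega_k\lesssim w_2/\sqrt n.$$
Multiplying by $\omega_l$ and summing gives the last bound. The bound before it uses $\gamma_k\lesssim1$. Grouping the indices into $O(\log n)$ classes by the dyadic size of $\gamma_k$ gives the second bound. ∎

**Stochastic bounds.** Write $Z\simeq Z'$ if $\|Z-Z'\|_{L^4}\lesssim\kappa^Ce^{-cn}$, with $\kappa=1$ when there is no spectral parameter. By Hölder's inequality, this holds if $Z=Z'$ off an exponentially unlikely event and $\|Z-Z'\|_{L^8}\lesssim(n\kappa)^C$. In particular, the indicators in $A(J,s)$ affect resolvent identities only up to $\simeq$.

Write $Z\prec\varepsilon$ if
$$E[|Z|Y]\lesssim(1+t)\varepsilon\quad\text{whenever }0\le t\le c\sqrt n,\ \ Y\ge0,\ \ EY=1,\ \ EY^2\le e^{t^2}.$$
Write $Z\prec_*\varepsilon$ if $|Z|_*\prec\kappa^C\varepsilon$. These bounds pass through sums, integrals and conditional expectations. For $\varepsilon\ge n^{-C}$ they are unaffected by $\simeq$. Taking $Y$ to be a normalized indicator shows that $Z\prec1$ implies $P(|Z|>\sqrt n)\le e^{-cn}$.

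Suppose $Z$ is a sum of at most $n$ real martingale differences with conditional $\psi_1$ norms $\lesssim n^{-1/2}$. Then
$$Ee^{uZ}\le e^{Cu^2}\quad(|u|\le c\sqrt n),\qquad\text{and}\qquad Z\prec1.\tag{5.7}$$
The first bound follows by successive conditioning. For the second, use
$$uE[|Z|Y]\le\log E[Ye^{u|Z|}]\le\tfrac12t^2+\tfrac12\log Ee^{2u|Z|}$$
with $u=1+t$.

In the next two lemmas $|J|+ns=n-1$ and $A=A(J,s)$. Let $A'$ be the same matrix at $z'$, built from a copy $X'$ of $X$. The copy shares the columns in a set $I\subset J$, and its other columns are independent of $X$. Let $\tilde A$ be $A'$ or $A'^\top$, and correspondingly let $\tilde y_k$ be $y_k'$ or $\overline{y_k'}$. A subscript $k$ on these matrices means that $k$ is removed from $J$.

**Lemma 5.5.** *Let $D=O_*(1)$ be deterministic. Let $Z$ be one of $\operatorname{tr}DA$, $\operatorname{tr}DA\tilde A$ and $\sum_iA_{ii}A'_{ii}$, and let $Z_k$ be its value with column $k$ removed. Then*
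$$Z-Z_k\prec_*1,\qquad Z-EZ\prec_*1,\qquad E|Z-EZ|_*^2\lesssim\kappa^C.$$

*Proof.* With $\beta_k=(1+y_k^*A_ky_k)^{-1}$, we have
$$A\simeq A_k-\beta_kA_ky_ky_k^*A_k,\tag{5.8}$$
and likewise for $\tilde A$.

Consider a fixed polynomial $\Psi$ in $\beta_k$, $\beta_k'$ and forms $u^*D'v$. Here $u,v$ are among $y_k,y_k'$ and their conjugates, and $D'=O_*(1)$ does not depend on these columns. Let $\bar\Psi=O_*(1)$ be its value when every form, including those inside $\beta_k,\beta'_k$, is replaced by its conditional mean. Conditionally on the other columns,
$$\big\||\Psi-\bar\Psi|_*1_{\{|y_k|,|y_k'|\le C_0\}}\big\|_{\psi_1}\lesssim\kappa^Cn^{-1/2},\qquad E\Psi=\bar\Psi+O_*(n^{-1}).\tag{5.9}$$

To see this, let $\varepsilon_a$ be the centered forms. By (5.1), $|\varepsilon_a|_*$ has $\psi_1$ norm $\lesssim\kappa^Cn^{-1/2}$. Along the segment from the means to the forms, the arguments of the denominators stay in the convex sets $\mathcal U_z,\mathcal U_{z'}$. So $\Psi-\bar\Psi=\sum_a\varepsilon_ag_a$, where on the indicated event
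$$|\varepsilon_a|,\ |g_a|\lesssim\kappa^C,\qquad |g_a-g_a^\circ|\lesssim\kappa^C\Big(\gamma+\sum_{a'}|\varepsilon_{a'}-\varepsilon_{a'}^\circ|\Big).$$
Hence $|\Psi-\bar\Psi|_*\lesssim\kappa^C\sum_a|\varepsilon_a|_*$ there, which is the first bound. The second follows from Taylor's formula with second-order integral remainder.

By (5.8), $Z-Z_k$ is such a polynomial up to $\simeq$. For the third choice of $Z$ there is one further term,
$$\beta_k\beta_k'\sum_i(A_ky_k)_i(y_k^*A_k)_i(A_k'y_k')_i(y_k'^*A_k')_i.$$
By Lemma 5.1(b), on the same event its pair norm has $\psi_1$ norm $\lesssim\kappa^C/(\gamma n)\le\kappa^Cn^{-1/2}$.

Thus $Z\simeq Z_k+\bar\Psi+V_k$, where $Z_k+\bar\Psi$ does not depend on $(y_k,y_k')$ and $|V_k|_*$ has conditional $\psi_1$ norm $\lesssim\kappa^Cn^{-1/2}$. This proves the first claim. For the others, reveal $(y_k,y'_k)$ successively and apply (5.7) to the real and imaginary parts of $Z$, $Z^\circ$ and $(Z-Z^\circ)/\gamma$. ∎

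**Lemma 5.6.** *For deterministic $D=O_*(1)$ we have $\operatorname{tr}D(A-P)\prec_*1$. With $t=|I|/n$ and $b'=b(z')$, each of*
$$\frac{bb'}n\operatorname{tr}AA'-\frac\nu{1-t\nu},\qquad \frac{\alpha_xbb'}n\operatorname{tr}AA'^\top-\frac{\tilde\nu}{1-t\tilde\nu},\qquad \frac{bb'}n\sum_iA_{ii}A'_{ii}-\vartheta$$
*is $\prec_*n^{-1}$.*

*Proof.* By Lemma 5.5 it suffices to treat expectations.

*One resolvent.* Put $\hat e=n^{-1}E\operatorname{tr}A\in\mathcal U_z$, $\hat b=1/(1+\hat e)$, $\hat m=-\hat b/z$ and
$$\hat P=\Sigma\big((sb+(1-s)\hat b)\Sigma-z\big)^{-1}.$$
We have $\operatorname{Im}\hat m=|\hat m|^2\operatorname{Im}(z+z\hat e)$. So (5.4) and the argument of Lemma 5.3 give $\hat P=O_*(1)$. The resolvent identity $A-\hat P\simeq\hat P((1-s)\hat b-S_J)A$ and (5.8) give
$$E\operatorname{tr}D(A-\hat P)=\sum_{k\in J}E\Big[\frac{\hat b}n\operatorname{tr}AD\hat P-\beta_ky_k^*A_kD\hat Py_k\Big]+O_*(1)=O_*(1).$$
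Indeed, each summand is $O_*(n^{-1})$ by (5.9) and Lemma 5.5.

In particular $\varepsilon:=\hat e-n^{-1}\operatorname{tr}\hat P=O_*(n^{-1})$. We may assume $\kappa|\varepsilon|_*\le1$, since otherwise $n\lesssim\kappa^C$ and the claim is trivial. From $\hat P-P=(1-s)b\hat b(\hat e-e)\hat PP$ we get
$$(\hat e-e)\big(1-(1-s)b\hat b\,n^{-1}\operatorname{tr}\hat PP\big)=\varepsilon.$$
By (5.4),
$$(1-s)\frac{|\hat b|^2\|\hat P\|_F^2}n\le\frac{\operatorname{Im}(z\hat e-z\varepsilon)}{\operatorname{Im}(z+z\hat e)}\le1.$$
With (5.5), the second factor on the left of the preceding identity has modulus $\gtrsim\kappa^{-C}$, for both populations. Hence $\hat e-e$ and $\hat P-P$ are $O_*(n^{-1})$. This proves the first claim.

*Two resolvents.* Start from $A-P\simeq P((1-s)b-S_J)A$, multiply by $\tilde A$ and take the trace. By (5.8),
$$y_k^*A\tilde APy_k\simeq\beta_k\,y_k^*A_k\tilde A_kPy_k-\beta_k\beta_k'\,(y_k^*A_k\tilde A_k\tilde y_k)(\tilde y_k^*\tilde A_kPy_k).$$
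Let $\tilde P$ be $P(z')$ or its transpose, according to the choice of $\tilde A$, and correspondingly let $\tau=1$ or $\tau=\alpha_x$. By (5.9), Lemma 5.5 and the first claim, the expectation of the last display is
$$\frac bnE\operatorname{tr}A\tilde AP-1_{\{k\in I\}}\frac{\tau bb'}{n^2}(E\operatorname{tr}A\tilde A)\operatorname{tr}P\tilde P+O_*(n^{-1}).$$
Summing over $k$ yields
$$\big(1-t\tau bb'n^{-1}\operatorname{tr}P\tilde P\big)E\operatorname{tr}A\tilde A=\operatorname{tr}P\tilde P+O_*(1).$$
Lemma 5.3 allows us to divide.

*Diagonal term.* Two applications of the first claim, with diagonal $D$, give
$$\sum_iEA_{ii}\,EA'_{ii}=\sum_iP_{ii}(z)P_{ii}(z')+O_*(1).$$
The Efron–Stein inequality, with the differences $\beta_k(A_ky_k)_i(y_k^*A_k)_i$, gives
$$\sum_i\operatorname{Var}A_{ii}\lesssim\kappa^C,\qquad \sum_i\operatorname{Var}(A_{ii}-A^\circ_{ii})\lesssim\frac{\kappa^C}{n^2}\sum_k\big(p\gamma^2+E\|A_k-A_k^\circ\|_F^2\big)\lesssim\kappa^C\gamma^2.$$
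By Cauchy–Schwarz, the sum of the covariances of $A_{ii}$ and $A'_{ii}$ is $O_*(1)$. ∎

Let $\hat L$ equal $L$ on $\Omega_{\{1,\dots,n\}}$ and $\operatorname{tr}f(\Sigma)$ elsewhere. By (5.2) and (5.3), $|\hat L-\operatorname{tr}f(\Sigma)|\lesssim pw_\infty$.

**Lemma 5.7.** $|E\hat L-\mathfrak m_n|\lesssim N^{-1/4}w_2/\sqrt n$.

*Proof.* We replace the matrices $y_ky_k^*$ by $(b/n)I$ one at a time. Let
$$\ell_k=\operatorname{tr}\log\big(I+(1-k/n)\underline m\Sigma-B_{\{1,\dots,k\}}/z\big).$$
The matrices here, and on the segments used next, have numerical range in $1+\mathcal U_z$. So no branch cut is crossed.

Put $J=\{1,\dots,k-1\}$, $s=1-k/n$, $A=A(J,s)$ and $e_A=n^{-1}\operatorname{tr}A$. Differentiating the log-determinant shows that, off an exponentially unlikely event, $\ell_k-\ell_{k-1}$ equals
$$\iota_k=\log(1+y_k^*Ay_k)1_{\{|y_k|\le C_0\}}-\frac bn\int_0^1\operatorname{tr}A(J,s+u/n)\,du.$$
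Taylor's formula and the resolvent identity give
$$E^{(k)}\iota_k=\log(1+e_A)-be_A-\frac{\langle A,A\rangle}{2n^2(1+e_A)^2}+\frac{b^2}{2n^2}\operatorname{tr}A^2+O_*(n^{-3/2}).$$
The function $u\mapsto\log(1+u)-bu$ is stationary at $u=e$, with value $b-1-\log b$. Also $E|e_A-e|_*^2\lesssim\kappa^Cn^{-2}$. So the terms in $\operatorname{tr}A^2$ cancel up to the error, and Lemma 5.6 with $X'=X$, $z'=z$ gives
$$E\iota_k=b-1-\log b-\frac1{2n}\Big(\frac{\tilde\nu}{1-(k-1)\tilde\nu/n}+\beta_x\vartheta\Big)+O_*(n^{-3/2}).$$
Therefore
$$\sum_kE\iota_k=n(b-1-\log b)+\tfrac12\log(1-\tilde\nu)-\tfrac12\beta_x\vartheta+O_*(n^{-1/2}),$$
with an admissible error. Furthermore,
$$\ell_0+n(b-1-\log b)=n\int\log(1-t/z)\,d\underline F(t).$$
Indeed, both sides vanish at infinity, and by (2.1) both have derivative $-n(\underline m+1/z)$.

Let $\tilde L=pf(0)+\int(\ell_0+\sum_k\iota_k)\,d\mu$. By Lemma 5.4,
$$|E\tilde L-\mathfrak m_n|\lesssim n^{-1/2}\sum_k\omega_k\gamma_k\lesssim N^{-1/4}w_2/\sqrt n.$$
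By (2.2), $\tilde L=\hat L$ off an exponentially unlikely event. Each is within $O(nw_\infty)$ of a constant in $L^8$. Hence $(\tilde L-\hat L)/w_\infty\simeq0$, and the lemma follows. ∎

**Lemma 5.8.** *Let $Q=Q(H)$ and $Q'=Q(H')$, and put $\Theta=\|H\|\|H'\|_F+\|H'\|\|H\|_F$. For complex $\zeta$ with $|\zeta|\|H\|_F\le c$,*
$$|EQ'Q^2|\lesssim\Theta\|H\|_F,\qquad |EQ'e^{\zeta Q}-\zeta\langle H,H'\rangle Ee^{\zeta Q}|\lesssim|\zeta|^2\Theta\|H\|_F.$$

*Proof.* Write $x_i$ for the coordinates of the column, and put
$$u_i=H_{ii}(|x_i|^2-1)+\sum_{k\ne i}(\bar x_iH_{ik}x_k+\bar x_kH_{ki}x_i),\qquad v_i=H'_{ii}(|x_i|^2-1)+\sum_{k\ne i}\bar x_iH'_{ik}x_k.$$
Then $Q'=\sum v_i$, the variable $Q-u_i$ does not depend on $x_i$, and $v_i$ has mean zero in $x_i$. Let $h_i$ be the sum of the lengths of row $i$ and column $i$ of $H$, and define $h_i'$ from $H'$. Fixed $L^m$ norms of $u_i$ and $v_i$ are $\lesssim h_i$ and $\lesssim h_i'$ respectively.

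Put $U=\sum u_iv_i$, so that $EU=\langle H,H'\rangle$. We claim $\operatorname{Var}U\lesssim\Theta^2$. Let a superscript $(k)$ mean that $x_k$ is set to zero. Up to terms of $L^2$ norm $\lesssim h_kh_k'$, the difference $U-\sum_{i\ne k}u_i^{(k)}v_i^{(k)}$ equals $x_k\Xi_k+\bar x_k\Xi_k'$, where
$$\Xi_k=\sum_{i\ne k}\bar x_i\big(H'_{ik}u_i^{(k)}+H_{ik}v_i^{(k)}\big),\qquad \Xi_k'=\sum_{i\ne k}x_iH_{ki}v_i^{(k)}.$$
These are independent of $x_k$. Removing their superscripts costs $\lesssim h_kh_k'$ in $L^2$, and turns them into coordinates of matrix–vector products. So Efron–Stein gives
$$\operatorname{Var}U\lesssim\sum_kh_k^2h_k'^2+\|H'\|^2\sum_iE|x_iu_i|^2+\|H\|^2\sum_iE|x_iv_i|^2\lesssim\Theta^2.$$

Let $g(u)=u^2$ with $a=1$, or $g(u)=e^{\zeta u}$ with $a=|\zeta|^2$. By (5.1), $g''$ has $L^4$ norm $\lesssim a$ at convex combinations of $0$, $Q$ and $Q-u_i$. Hence
$$EQ'g(Q)=\sum_iEv_i\big(g(Q)-g(Q-u_i)\big)=EUg'(Q)+O\Big(a\sum_ih_i'h_i^2\Big).$$
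The error is $\lesssim a\Theta\|H\|_F$. So is $E[(U-EU)(g'(Q)-g'(0))]$, by Cauchy–Schwarz. ∎

**Lemma 5.9.** *Let $F$ be a real random variable and let $1/(K_1\sqrt\delta)\le R\le1/\delta$. Suppose $\varphi(\zeta)=Ee^{\zeta F}$ is finite near the disc $|\zeta|\le R$ and satisfies there*
$$|\varphi'(\zeta)-\zeta\varphi(\zeta)|\le K_1(\sqrt\delta+\delta|\zeta|^2)\,\varphi(\operatorname{Re}\zeta).\tag{5.10}$$
*Then, for $\delta\le c$ and $0\le x\le cR$,*
$$\Big|\log\frac{P(\pm F>x)}{1-\Phi(x)}\Big|\le C\big((1+x)\sqrt\delta+\delta x^3\big),$$
*where $c,C$ depend only on $K_1$.*

*Proof.* By symmetry we treat $F$. Put $\varepsilon(t)=\sqrt\delta+\delta t^2$. For real $t$,
$$(\log\varphi)'(t)=t+O(\varepsilon(t)).\tag{5.11}$$
For $0\le t\le R/2$, let $P_t$ have density $e^{tF}/\varphi(t)$, and let $\chi(u)=e^{-iut}\varphi(t+iu)/\varphi(t)$. For $|u|\le R/2$, (5.10) gives $\chi'(u)=-u\chi(u)+O(\varepsilon(t)+\delta u^2)$. Solving,
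$$|\chi(u)-e^{-u^2/2}|\lesssim(\varepsilon(t)+\delta u^2)\min(|u|,|u|^{-1}).$$
Esseen's smoothing inequality, with cutoff $1/(2K_1\sqrt\delta)$, gives
$$\sup_y|P_t(F-t\le y)-\Phi(y)|\lesssim\varepsilon(t).\tag{5.12}$$

Now $P(F>x)=\varphi(x)e^{-x^2}\int e^{-x(F-x)}1_{\{F>x\}}\,dP_x$. Writing $\varepsilon=\varepsilon(x)$, we obtain
$$\frac{P(F>x)}{1-\Phi(x)}=e^{O(x\varepsilon)}\big(1+O((1+x)\varepsilon)\big).$$
This proves the upper bound. It also proves the lower bound when $(1+x)\varepsilon$ is below a small constant.

In the remaining case $x\ge1$ and $x\varepsilon\gtrsim1$. We choose $h\asymp\varepsilon$ and $t=x+h$, so that $t\le2x$ for small $c$, with
$$P_t(|F-t|<h)\gtrsim\min(1,\varepsilon).$$
If $C_1\varepsilon\le1$, with $C_1$ large, take $h=C_1\varepsilon$ and use (5.12). Otherwise (5.11) gives $\int e^{\pm(F-t)}dP_t\le e^{1/2+C\varepsilon}$, and Markov's inequality applies with $h=C_2\varepsilon$, $C_2$ large. Consequently
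$$P(F>x)\ge\varphi(t)e^{-t(t+h)}P_t(|F-t|<h)\gtrsim x^{-1}e^{-x^2/2-Cx\varepsilon}.$$
The constant factor is absorbed in the exponent because $x\varepsilon\gtrsim1$. ∎

### 5.2 Proof of Theorem 3.1

Scale $f$ and $w$ so that $\sigma_n=1$, and put $\delta=N^{-1/2}$. Then
$$w_2\lesssim\sqrt n,\qquad w_\infty\lesssim n\delta,\qquad n^{-1}\lesssim\delta\le n^{-1/2}.\tag{5.13}$$

**Step 1: the effect of one column.** From now on let $J_j=\{1,\dots,n\}\setminus\{j\}$, and let $Q(\cdot)$ refer to column $j$. Put
$$A_j=A(J_j,0),\quad e_j=n^{-1}\operatorname{tr}A_j,\quad b_j=1/(1+e_j),\quad \varepsilon_j=Q(A_j)/n.$$
Define $\hat L_j$ like $\hat L$, using $B_{J_j}$ and $\Omega_{J_j}$. By (2.2),
$$\hat L-\hat L_j\simeq\int\log(1+e_j+\varepsilon_j)\,d\mu.$$

Let $H_j=\int bA_j\,d\mu$. Partial fractions give $H_j=\Sigma^{1/2}g(B_{J_j})\Sigma^{1/2}1_{\Omega_{J_j}}$, where
$$g(\lambda)=\int\frac{\lambda f'(\lambda)-tf'(t)}{\lambda-t}\,d\underline F(t).$$
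Use (5.3), distinguishing whether $1+\lambda$ and $1+t$ are within a factor two. This gives $(1+\lambda)|g(\lambda)|\lesssim w(\lambda)+\int w\,d\underline F$. By Lemma 5.1(c), $\int w\,d\underline F\lesssim p^{-1}\sum_iw(\alpha_i)$. By (5.2), $\|(B_{J_j}+\rho)^{-1/2}\Sigma^{1/2}\|^2\le2$, and the $i$th eigenvalue of $B_{J_j}$ is at most $2\alpha_i+\rho$. Hence
$$\|H_j\|\lesssim w_\infty\lesssim n\delta,\qquad \|H_j\|_F\lesssim w_2\lesssim\sqrt n.\tag{5.14}$$

Let $\tilde H_j=\int(b_j-b)A_j\,d\mu$ and $\eta_j=\|\tilde H_j\|_F/(\delta\sqrt n)$. Lemma 5.6 gives $\eta_j\prec1$, so $P(\eta_j>\sqrt n)\le e^{-cn}$. Put $Q_j=Q(H_j)/n$. Let $R_j$ be the result of centering, in column $j$, the variable
$$\frac{Q(\tilde H_j)}n1_{\{\eta_j\le\sqrt n\}}+\int\big[\log(1+e_j+\varepsilon_j)-\log(1+e_j)-b_j\varepsilon_j\big]d\mu.\tag{5.15}$$
With $\Delta_j=Q_j+R_j$, we have $\hat L-E^{(j)}\hat L\simeq\Delta_j$.

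The integrand in (5.15) is $\lesssim\kappa^C\min(|\varepsilon_j|^2,|\varepsilon_j|)$. By (5.1), its conditional $\psi_1$ norm is $\lesssim\kappa^C/n$. Thus, conditionally on the other columns,
$$\|Q_j\|_{\psi_1}\lesssim n^{-1/2},\qquad \|R_j\|_{\psi_1}\lesssim\delta.\tag{5.16}$$

**Step 2: the remainder contributes little variance.** We show that, for every $H$ independent of column $j$ and satisfying (5.14),
$$n^{-1}|E^{(j)}Q(H)R_j|+E^{(j)}R_j^2\lesssim\frac\delta n(\eta_j+\log n).\tag{5.17}$$
The first term of (5.15) has conditional $L^2$ norm $\lesssim\delta\min(\eta_j,\sqrt n)/\sqrt n$. The second equals $-\frac12\int b_j^2\varepsilon_j^2\,d\mu$ up to a term of $L^2$ norm $\lesssim\delta/\sqrt n$. By Cauchy–Schwarz, only this quadratic term needs further work.

It is admissible. So, with $D_\pm=b_jA_j\pm b_j^\circ A_j^\circ$ and $\Sigma^\circ=\Sigma_k$,
$$\int b_j^2\varepsilon_j^2\,d\mu_k=n^{-2}\int Q(D_-)Q(D_+)\,d\mu_k.$$
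Here $\|D_\pm\|\lesssim\kappa^C$ and $\|D_-\|_F\lesssim\kappa^C\gamma_k\sqrt n$. By (5.6), the quadratic term has second moment $\lesssim n^{-2}(\sum\omega_k\gamma_k)^2\lesssim\delta/n$.

Next, write $Q(D_-)Q(D_+)=\frac{\gamma_k}4[Q(D_-/\gamma_k+D_+)^2-Q(D_-/\gamma_k-D_+)^2]$. Lemma 5.8 gives
$$|E^{(j)}Q(H)Q(D_-)Q(D_+)|\lesssim\kappa^C(n+n^2\delta\gamma_k).$$
The resulting contribution to (5.17) is $\lesssim n^{-3}\sum_k\omega_k(n+n^2\delta\gamma_k)\lesssim\delta n^{-1}\log n$. This proves (5.17).

**Step 3: the martingale and its variance.** Put $\Delta_j'=E_j\Delta_j$, $Q_j'=E_jQ_j=Q(E_jH_j)/n$ and $R_j'=E_jR_j$. These are averages over the later columns. So they satisfy (5.16), and $R_j'$ satisfies (5.17) with $E_j\eta_j$ in place of $\eta_j$. Let
$$F=\sum_j\Delta_j',\qquad F_j=E^{(j)}F.$$
Then $F\simeq\hat L-E\hat L$ and $F\simeq F_j+\Delta_j$. Also $F$ satisfies (5.7).

Let $\Gamma_j=E^{(j)}Q_jQ_j'=n^{-2}\langle H_j,E_jH_j\rangle$ and $\Gamma=\sum_j\Gamma_j$. Build $A_j'$ from a copy sharing the first $j-1$ columns. Since $\sigma_n=1$,
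$$\Gamma-1=E\Big[\iint h\,d\mu\,d\mu\ \Big|\ X\Big],\qquad h=\frac1{n^2}\sum_jbb'\langle A_j,A_j'\rangle-V.$$
Lemma 5.6, and the Riemann sum for $\int_0^1\nu(1-t\nu)^{-1}dt=-\log(1-\nu)$ and its analogue for $\tilde\nu$, give $h\prec_*n^{-1}$.

On $\mu_k\otimes\mu_l$, apply Lemma 5.4 in the variable with the larger index, and give the other variable the trivial pair. By (5.6) and (5.13),
$$\Gamma-1\prec n^{-1}\sum_{k,l}\omega_k\omega_l\gamma_{\max(k,l)}\lesssim\delta.\tag{5.18}$$

**Step 4: the differential inequality.** Let $|\zeta|\le c\sqrt n$, $t=\operatorname{Re}\zeta$ and $\psi(u)=e^{\zeta u}-1-\zeta u$. By (5.16) and Hölder's inequality, both
$$E^{(j)}\big[\Delta_j'\psi(\Delta_j)-Q_j'\psi(Q_j)\big]\qquad\text{and}\qquad \zeta\Gamma_jE^{(j)}\big[e^{\zeta\Delta_j}-e^{\zeta Q_j}\big]$$
are $O(|\zeta|^2\delta/n)$. By Lemma 5.8 and (5.14), so is $E^{(j)}[(Q_j'-\zeta\Gamma_j)e^{\zeta Q_j}]$. Step 2 bounds $E^{(j)}\Delta_j'\Delta_j-\Gamma_j$. Together these give
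$$\big|E^{(j)}[(\Delta_j'-\zeta\Gamma_j)e^{\zeta\Delta_j}]\big|\lesssim\frac\delta n\Big(|\zeta|^2+|\zeta|(\eta_j+E_j\eta_j+\log n)\Big).\tag{5.19}$$

Multiply by $e^{\zeta F_j}$, take expectations and sum over $j$. On the right, use $e^{tF_j}\le E^{(j)}e^{tF}$. On the left, replace $F_j+\Delta_j$ by $F$. By (5.7), (5.16) and Hölder's inequality, this costs $O(e^{-c'n})$ if $c$ is small.

Let $\varphi(\zeta)=Ee^{\zeta F}$. We have $\varphi(t)\ge1$, and $Y=e^{tF}/\varphi(t)$ satisfies $EY^2\le e^{Ct^2}$. So we may use this $Y$ in $\eta_j+E_j\eta_j\prec1$ and in (5.18). We obtain
$$|\varphi'(\zeta)-\zeta\varphi(\zeta)|\lesssim\big(\delta|\zeta|^2+\delta|\zeta|\log n+e^{-c'n}\big)\varphi(t)\lesssim(\sqrt\delta+\delta|\zeta|^2)\varphi(t),$$
because $\delta\log^2n\lesssim\sqrt\delta$. By (5.13), Lemma 5.9 applies with $R=c\sqrt n$. Thus $F$ satisfies (3.2).

**Step 5: return to $L$.** By Lemma 5.7 and $F\simeq\hat L-E\hat L$, we have $|Y_n-F|\le C\sqrt\delta$ off an event of probability $O(e^{-c'n})$. A shift of $x$ by $C\sqrt\delta$ changes $\log(1-\Phi(x))$ by $O((1+x)\sqrt\delta)$. If the shifted point is negative, we use the estimate for $-F$.

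For $x\le c\sqrt n$, the tails of $F$ that occur are at least $e^{-C(1+x^2)}$. After decreasing $c$, the exceptional event therefore contributes an exponentially small relative error. The same is true of any further event of probability at most $K_0e^{-n/K_0}$. This proves the theorem. ∎

### 5.3 Proof of Proposition 3.2

Let $G_m=\int G(z)^{\otimes m}d\mu$. This matrix is Hermitian, and it is real if $T$ is real. Expanding the logarithms in $V$, which Lemma 5.3 permits, and using condition 2,
$$\sigma_n^2=\frac{\langle G_1,G_1\rangle}n+\sum_{m\ge2}\frac{\operatorname{tr}G_m^2+\alpha_x^m\operatorname{tr}G_mG_m^\top}{mn^m}\gtrsim\sum_{m\ge1}\frac{\|G_m\|_F^2}{mn^m}.\tag{5.20}$$

Put $w_s^2=\sum_{i\le M}w(\alpha_i)^2$, so that $w_2^2\asymp n+w_s^2$. Fix $k_0$ with $c_*2^{k_0}\ge\rho$. Then
$$\sum_{k\ge k_0}\omega_kr_k\lesssim\sum_{i\le M}w(\alpha_i)\le\sqrt M\,w_s.\tag{5.21}$$
Let $g_\alpha=b\alpha/(b\alpha-z)$, and define $g_\alpha^\circ$ with $b^\circ$ for $\Sigma^\circ=\Sigma_k$, $k\ge k_0$. By (5.4) and Lemma 5.3, $|g_\alpha-g_\alpha^\circ|\lesssim\kappa^Cr_k/n$. If $\alpha\le c_*2^k$, then $g_\alpha^\circ$ is analytic on $\mathbb H_k$. Passing to subsequences, it suffices to treat two cases.

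*Case $w_s=O(\sqrt n)$.* In (5.20), restrict $G$ to the eigenspace of $\alpha_{M+1},\dots,\alpha_p$. This can only decrease the last sum. By (5.5) and (5.21), the pieces $k\ge k_0$ then contribute $O(m\sqrt Mw_s/n)=o(1)$ to $n^{-m/2}\|G_m\|_F$. For the remaining pieces, dominated convergence gives the squared limit $\iint\nu_\infty^m\,d\mu\,d\mu$. Fatou's lemma yields $\liminf\sigma_n^2\gtrsim v(f)>0$, while $w_2^2\asymp n$.

*Case $w_s/\sqrt n\to\infty$.* For a spike $\alpha$, compare the eigenvalue $\int g_\alpha\,d\mu$ of $G_1$ with $\alpha f'(\alpha)=\int\alpha(\alpha-z)^{-1}d\mu$. By (5.21), the pieces with $c_*2^k\ge\alpha$ contribute $O(\sqrt Mw_s/n)$ to the difference. On the other pieces, Lemma 5.1(c) gives
$$|g_\alpha-\alpha/(\alpha-z)|\lesssim\kappa^C|b-1|\lesssim\kappa^C(2^{-k}+M/n).$$
For each $\eta>0$ and large $n$, these pieces contribute at most $C_\eta+\eta w(\alpha)$. The $\ell^2$ norm of the differences over the $M$ spikes is therefore $o(w_s)$. By condition 3, $\|G_1\|_F\gtrsim w_s\asymp w_2$, and (5.20) gives (3.1). ∎
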